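\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tn}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{range}

\title{A Short Proof of the Sample Complexity of\\ Nonconvex Stochastic Nested ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

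\begin{abstract}
We study linearly constrained problems whose smooth part is one expectation nested inside another. According to \cite{wang2019}, stochastic ADMM with SARAH/SPIDER estimators reaches an $\epsilon$-stationary point with $\cO(\epsilon^{-3})$ samples in the online case, and with $\cO(N+\sqrt N\epsilon^{-2})$ samples for finite sums, where $N=2N_1+N_2$. We prove both bounds, for the same algorithm, from two inequalities and without constructing a Lyapunov function. One inequality bounds the steps by the gradient errors, and the other bounds the gradient errors by the steps. The proof covers every constraint matrix $A$ of full row rank, and more generally every $A$ whose range contains the other constraint data. The original argument uses this inclusion without stating it, and we show that the claim is false under full column rank alone.
\end{abstract}

\section{Introduction}
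The problem studied in this paper is
\begin{equation}\label{problem}
\min_{x,\,y_1,\dots,y_m}\ F(x)+\sum_{j=1}^m r_j(y_j)
\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c,
\qquad F(x)=f_2(f_1(x)),
\end{equation}
where $f_1=\bE f_{1,\xi_1}:\bR^d\to\bR^l$ and $f_2=\bE f_{2,\xi_2}:\bR^l\to\bR$. In the \emph{online case} these maps are available only through samples. In the \emph{finite sum case} they are averages,
\[
f_1=\frac1{N_1}\sum_{i=1}^{N_1}f_{1,i},\qquad f_2=\frac1{N_2}\sum_{i=1}^{N_2}f_{2,i},
\]
and an exact gradient of $F$ costs $N=2N_1+N_2$ evaluations of a component or its derivative.

\section{Motivation and Previous Works}
For nested objectives with an easy proximal map, the rates above were obtained in \cite{zhang2019}, using normalized steps and the recursive estimator of \cite{nguyen2017,fang2018}. The smooth unconstrained case is also treated in \cite{yuan2019}. ADMM is attractive when the penalty becomes simple only after a linear change of variables. It was applied to convex nested problems in \cite{yu2017} and to \eqref{problem} in \cite{wang2019}.

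The analysis in \cite{wang2019} has the same form as that of the single-level SPIDER-ADMM in \cite{huang2019}, and these two papers are the closest earlier work. They add weighted past steps to the augmented Lagrangian, prove that the resulting Lyapunov function is bounded below, and telescope it over each epoch. This is done again for each sampling regime. Later single-level analyses, including the unified framework of \cite{zeng2024} and the adaptive batches of \cite{jin2025}, also work with potential functions, as does the deterministic analysis of \cite{goncalves2017}.

Several ingredients of our proof are known. Bounding the multiplier step through the optimality condition of the smooth block, under a range inclusion, is standard \cite{li2015,hong2016,goncalves2017,wyz2019}. Absorbing the summed SPIDER variance into the summed squared steps is the idea of SpiderBoost \cite{spiderboost}. Closing a loop of inequalities between norms of whole sequences is the small-gain argument of control theory, used for distributed optimization in \cite{nedic2017}. The dual ascent of deterministic ADMM is also bounded cumulatively in \cite{lin2026}, there together with a Lyapunov function.

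\section{Contribution}
We separate the optimization from the sampling. Let $e^k$ be the gradient error and $\Delta x^k$ the step at iteration $k$, and let $R_k$ be the stationarity residual. With sums over $K$ iterations, the proof consists of
\[
\sum\bigl(\|\Delta x^k\|^2+R_{k+1}^2\bigr)\lesssim 1+\sum\|e^k\|^2
\qquad\text{and}\qquad
\bE\sum\|e^k\|^2\lesssim\frac KS+\frac qb\,\bE\sum\|\Delta x^k\|^2 ,
\]
where $q$ is the epoch length and $S,b$ are the large and small batch sizes. The first inequality (Lemma~\ref{lem:admm}) is deterministic and holds for arbitrary errors. Since we sum before comparing terms, lagged steps need no bookkeeping. The second (Lemma~\ref{lem:spider}) does not use the form of the ADMM step. When $b/q$ is a large constant, substituting one into the other gives both complexity bounds (Theorems~\ref{thm:finite} and~\ref{thm:online}). No lemma from the papers above is assumed.

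The proof also deals with two gaps in \cite{wang2019}.
\begin{itemize}
\item The recursive Jacobian estimate is bounded there by three times the Lipschitz constant of the inner maps, which is justified for one recursive step only. We avoid this bound, without changing the algorithm, by observing that the product of the two derivative errors is a martingale.
\item The matrix $A$ is assumed there to have full row or full column rank, but the proof uses $\Delta z=(A^\top)^+A^\top\Delta z$ for the multiplier step, which requires $\Delta z\in\ran A$. We state the inclusion that guarantees this. It is automatic for full row rank. For full column rank, Section~\ref{sec:example} shows that the original statement fails without it.
\end{itemize}

\section{Assumptions and Notations}
Write $y=(y_1,\dots,y_m)$, $B=[B_1\ \cdots\ B_m]$ and $r(y)=\sum_jr_j(y_j)$. We assume the following, with all Lipschitz and variance constants positive.
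\begin{enumerate}
\item Each $r_j$ is proper, closed and convex, and $\Phi_*=\inf_{x,y}\,(F(x)+r(y))>-\infty$.
\item $A\neq0$, and $\ran A$ contains $c$ and the columns of $B$.
\item Each $f_{i,\xi_i}$ is $\ell_i$-Lipschitz with an $L_i$-Lipschitz derivative, and $\nabla F$ is $L$-Lipschitz.
\item In the online case, $f_{1,\xi_1}$, $f_{1,\xi_1}'$ and $\nabla f_{2,\xi_2}$ have variance at most $\delta^2$, $\sigma_1^2$ and $\sigma_2^2$ at every point.
\end{enumerate}
A lower bound on the objective is also used in the proofs of \cite{wang2019}. Our notation is as follows.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\|u\|_M^2=u^\top Mu$. As in \cite{zhang2019}, $L_1$ and $\sigma_1$ refer to the Frobenius norm $\|\cdot\|_{\rm F}$. Constants given in the operator norm need only be multiplied by $\sqrt{\min(d,l)}$.
\item $\sigma_A$ is the smallest positive eigenvalue of $A^\top A$. Thus $\|A^\top u\|\ge\sqrt{\sigma_A}\|u\|$ for $u\in\ran A$.
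\item For a sequence $u$, put $\Delta u^k=u^{k+1}-u^k$ and $\tn u=\bigl(\sum_{k=0}^{K-1}\|u^k\|^2\bigr)^{1/2}$.
\end{itemize}

\begin{definition}
A random triple $(x,y,z)$ is \emph{$\epsilon$-stationary} for \eqref{problem} if $\bE R(x,y,z)^2\le\epsilon^2$, where
\[
R(x,y,z)^2=\|\nabla F(x)-A^\top z\|^2+\dist(B^\top z,\partial r(y))^2+\|Ax+By-c\|^2 .
\]
\end{definition}

\section{Main Result}
By the chain rule $\nabla F(x)=f_1'(x)^\top\nabla f_2(f_1(x))$, so $\|\nabla F\|\le\ell_1\ell_2$. The augmented Lagrangian is
\[
\cL_\rho(x,y,z)=F(x)+r(y)-\langle z,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2 .
\]
Since $\dist(0,\partial\cL_\rho)\le(1+\rho\|[A\ B]\|)R$, our bounds on $R$ also apply to its subdifferential.

Fix $\rho,\eta>0$, positive definite matrices $G,H_1,\dots,H_m$, and a starting point $(x^0,y^0,z^0)$ with $r(y^0)<\infty$. Put $M=G/\eta$. Given an estimate $v^k$ of $\nabla F(x^k)$, one ADMM step is
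\begin{equation}\label{step}
\begin{aligned}
y_j^{k+1}&=\argmin_{y_j}\ \cL_\rho\bigl(x^k,(y_{<j}^{k+1},y_j,y_{>j}^k),z^k\bigr)+\tfrac12\|y_j-y_j^k\|_{H_j}^2,\qquad j=1,\dots,m,\\
x^{k+1}&=\argmin_x\ \hat\cL_k(x),\\
z^{k+1}&=z^k-\rho(Ax^{k+1}+By^{k+1}-c).
\end{aligned}
\end{equation}
Here $\hat\cL_k(x)$ is $\cL_\rho(x,y^{k+1},z^k)$ with $F(x)$ replaced by $F(x^k)+\langle v^k,x-x^k\rangle+\frac12\|x-x^k\|_M^2$. Throughout Sections 5--7 the parameters satisfy
\begin{equation}\label{param}
\gamma:=\lambda-L-\frac{2\beta^2}{\rho\sigma_A}>0,
\qquad\text{where}\quad \lambda=\lambda_{\min}\Bigl(M+\frac\rho2A^\top A\Bigr),\quad \beta=2\|M\|+L .
\end{equation}

\begin{remark}
For every $A$, the choice $G=I$, $\eta=1/(2L)$, $\rho=100L/\sigma_A$ gives $\gamma\ge L/2$. Condition \eqref{param} also covers the parameters derived in \cite{wang2019}. These presuppose $A^\top A\succ0$ and satisfy $\eta=2\alpha\lambda_{\min}(G)/(3L)$ and $\rho\sigma_A\ge\sqrt{78}\,L\kappa_G/\alpha$, where $0<\alpha\le1$ and $\kappa_G$ is the condition number of $G$. Then $\beta\le4L\kappa_G/\alpha\le\rho\sigma_A/2$ and $\lambda\ge3L/2+\rho\sigma_A/2$, so again $\gamma\ge L/2$.
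\end{remark}

Write $\cL_k$ and $R_k$ for the values of $\cL_\rho$ and $R$ at $(x^k,y^k,z^k)$, and put
\[
e^k=v^k-\nabla F(x^k),\qquad g^k=A^\top z^k-\nabla F(x^k),\qquad D=|\cL_0-\Phi_*|^{1/2}+\|g^0\|+\ell_1\ell_2 .
\]

\begin{lemma}[Errors bound the steps]\label{lem:admm}
There is a constant $C$, depending only on $A,B,L,\rho,M$ and the $H_j$, such that for every $K\ge1$ and all vectors $v^0,\dots,v^{K-1}$,
\[
\tn{\Delta x}^2+\sum_{k=1}^KR_k^2\le C\bigl(D^2+\tn e^2\bigr).
\]
\end{lemma}

\begin{proof}
\emph{The dual variable.} The optimality condition of the $x$-step is
\begin{equation}\label{xopt}
A^\top z^{k+1}=\nabla F(x^k)+e^k+M\Delta x^k .
\end{equation}
It gives
\begin{equation}\label{gbound}
A^\top\Delta z^k=e^k+M\Delta x^k-g^k,\qquad \|g^{k+1}\|\le\|e^k\|+(\|M\|+L)\|\Delta x^k\| .
\end{equation}
In particular $\tn g\le\|g^0\|+\tn e+(\|M\|+L)\tn{\Delta x}$. By Assumption 2, $\Delta z^k\in\ran A$. The triangle inequality in \eqref{gbound} and \eqref{xopt} therefore yields
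\begin{equation}\label{dual}
\sqrt{\sigma_A}\,\tn{\Delta z}\le W\quad\text{and}\quad\|A^\top z^K\|\le W,
\qquad\text{where } W=\beta\tn{\Delta x}+2\tn e+D .
\end{equation}

\emph{The primal steps.} Let $h=\min_j\lambda_{\min}(H_j)$. Comparing each $y_j^{k+1}$ with $y_j^k$ shows that the $y$-steps lower $\cL_\rho$ by at least $\frac h2\|\Delta y^k\|^2$. The quadratic $\hat\cL_k$ has Hessian $M+\rho A^\top A$, so it drops by $\frac12\|\Delta x^k\|^2_{M+\rho A^\top A}$ from $x^k$ to its minimizer. Hence the $x$-step changes $\cL_\rho$ by
\[
F(x^{k+1})-F(x^k)-\langle v^k,\Delta x^k\rangle-\|\Delta x^k\|^2_{M+\frac\rho2A^\top A}
\le\frac{\|e^k\|^2}{2L}-(\lambda-L)\|\Delta x^k\|^2 ,
\]
using $L$-smoothness and Young's inequality. The $z$-step raises $\cL_\rho$ by $\|\Delta z^k\|^2/\rho$.

At the last iterate, $w=Ax^K+By^K-c$ equals $Au$ for some $u$ with $\|u\|\le\|w\|/\sqrt{\sigma_A}$. By \eqref{dual},
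\[
\cL_K\ge\Phi_*-\frac{W\|w\|}{\sqrt{\sigma_A}}+\frac\rho2\|w\|^2\ge\Phi_*-\frac{W^2}{2\rho\sigma_A}.
\]
Adding up all the changes of $\cL_\rho$ and using \eqref{dual} again, we obtain
\[
(\lambda-L)\tn{\Delta x}^2+\frac h2\tn{\Delta y}^2\le D^2+\frac{\tn e^2}{2L}+\frac{3W^2}{2\rho\sigma_A}.
\]
Since $\frac32(s+t)^2\le2s^2+6t^2$, it follows that
\[
\gamma\tn{\Delta x}^2+\frac h2\tn{\Delta y}^2\le D^2+\frac{\tn e^2}{2L}+\frac{6(2\tn e+D)^2}{\rho\sigma_A}.
\]
Thus $\tn{\Delta x}$ and $\tn{\Delta y}$, and by \eqref{dual} also $\tn{\Delta z}$, are at most a constant times $D+\tn e$.

\emph{The residual.} The optimality condition of the $y_j$-step, written in terms of $z^{k+1}$, is
\[
\rho B_j^\top\Bigl(A\Delta x^k+\sum_{i>j}B_i\Delta y_i^k\Bigr)-H_j\Delta y_j^k\ \in\ \partial r_j(y_j^{k+1})-B_j^\top z^{k+1}.
\]
Together with \eqref{gbound} and $Ax^{k+1}+By^{k+1}-c=-\Delta z^k/\rho$, this bounds $R_{k+1}$ by a constant times $\|e^k\|+\|\Delta x^k\|+\|\Delta y^k\|+\|\Delta z^k\|$. Square and sum over $k$.
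\end{proof}

It remains to bound $\bE\tn e^2$ for each estimator. Every batch below consists of fresh independent samples, drawn with replacement, and $f_{i,\cB}$ is the average of $f_{i,\xi}$ over $\xi\in\cB$. The output is $(x^\tau,y^\tau,z^\tau)$, with $\tau$ uniform on $\{1,\dots,K\}$ and independent of the samples.

\section{Simple Mini-Batch Estimator}
As a first application, not needed later, we recover the mini-batch bound of \cite{wang2019}. At each iteration draw three batches $\cB_0,\cB_1,\cB_2$ of size $S$, set
\begin{equation}\label{refresh}
Y^k=f_{1,\cB_0}(x^k),\qquad Z_1^k=f_{1,\cB_1}'(x^k),\qquad Z_2^k=\nabla f_{2,\cB_2}(Y^k),
\end{equation}
and perform \eqref{step} with $v^k=(Z_1^k)^\top Z_2^k$.

\begin{theorem}[Sample complexity, mini-batches]
In the online case, suitable $K,S=\cO(\epsilon^{-2})$ give an $\epsilon$-stationary output with $\cO(\epsilon^{-4})$ samples.
\end{theorem}

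\begin{proof}
In $v^k$, replace in turn $Z_2^k$ by $\nabla f_2(Y^k)$, then $Y^k$ by $f_1(x^k)$, then $Z_1^k$ by $f_1'(x^k)$. Since $\|Z_1^k\|\le\ell_1$, this gives $\bE\|e^k\|^2\le3(\ell_1^2\sigma_2^2+\ell_1^2L_2^2\delta^2+\ell_2^2\sigma_1^2)/S$. By Lemma~\ref{lem:admm}, $\bE R_\tau^2=\cO(1/K+1/S)$. The cost is $3SK$.
\end{proof}

\section{SARAH/SPIDER Estimator}
Algorithm~\ref{alg} is Algorithm 2 of \cite{wang2019} with two misprints corrected: the sign of $By^{k+1}$ in the multiplier update, and the arguments of $\nabla f_2$ in the recursion. The three batches of an iteration may have different sizes, since the error analysis uses only the lower bounds $S$ and $b$.

\medskip
\begin{algorithm}[H]
\caption{Nested SARAH/SPIDER ADMM}\label{alg}
\For{$k=0,\dots,K-1$}{
\eIf{$q$ divides $k$}{
Compute $Y^k,Z_1^k,Z_2^k$ by \eqref{refresh}, with batches of size $S$ (online) or the full sums (finite sum)\;
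}{
Draw batches $\cB_0,\cB_1,\cB_2$ of size $b$\;
$Y^k=Y^{k-1}+f_{1,\cB_0}(x^k)-f_{1,\cB_0}(x^{k-1})$\;
$Z_1^k=Z_1^{k-1}+f'_{1,\cB_1}(x^k)-f'_{1,\cB_1}(x^{k-1})$\;
$Z_2^k=Z_2^{k-1}+\nabla f_{2,\cB_2}(Y^k)-\nabla f_{2,\cB_2}(Y^{k-1})$\;
}
Perform \eqref{step} with $v^k=(Z_1^k)^\top Z_2^k$\;
}
\Return $(x^\tau,y^\tau,z^\tau)$\;
\end{algorithm}
\medskip

We treat both cases together. In the finite sum case, read $S=\infty$ and drop every term divided by $S$. Put
\[
\nu=4\ell_1^2L_2^2\delta^2+20\ell_2^2\sigma_1^2+20\ell_1^2\sigma_2^2,\qquad
\Lambda=24\ell_1^4L_2^2+20\ell_2^2L_1^2 .
\]

\begin{lemma}[Steps bound the errors]\label{lem:spider}
If $S,b\ge q$, then
\[
\bE\tn e^2\le\frac{\nu K}S+\frac{\Lambda q}b\,\bE\tn{\Delta x}^2 .
\]
\end{lemma}

\begin{proof}
Consider one epoch and number its iterations $k=0,\dots,n-1$, where $n\le q$. Put $Q=\frac1b\sum_{k<n}\bE\|\Delta x^k\|^2$. It suffices to show that $\bE\|e^k\|^2\le\nu/S+\Lambda Q$, and then to sum over $k$ and over the epochs. Let
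\[
U_0^k=Y^k-f_1(x^k),\qquad U_1^k=Z_1^k-f_1'(x^k),\qquad U_2^k=Z_2^k-\nabla f_2(Y^k).
\]
Expanding $v^k=(f_1'(x^k)+U_1^k)^\top(\nabla f_2(Y^k)+U_2^k)$ gives
\begin{equation}\label{split}
\|e^k\|\le\ell_1L_2\|U_0^k\|+\ell_2\|U_1^k\|+\ell_1\|U_2^k\|+\|(U_1^k)^\top U_2^k\| .
\end{equation}

Reveal the batches of each iteration in the order $\cB_0,\cB_1,\cB_2$, and let $\omega_i^k=U_i^k-U_i^{k-1}$, with $U_i^{-1}=0$. Given all earlier batches, $\omega_i^k$ is a centered average of independent, identically distributed terms, or is zero if full sums are used. So these increments are orthogonal in $L^2$. For $k=0$ they are controlled by Assumption 4. For $k\ge1$ we have $\|Y^k-Y^{k-1}\|\le\ell_1\|\Delta x^{k-1}\|$, so the terms being averaged have norm at most $\|\Delta x^{k-1}\|$ times $\ell_1$, $L_1$ and $\ell_1L_2$, respectively. Therefore
\[
\bE\|U_0^k\|^2\le V_0:=\frac{\delta^2}S+\ell_1^2Q,\qquad
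\bE\|U_1^k\|_{\rm F}^2\le V_1:=\frac{\sigma_1^2}S+L_1^2Q,\qquad
\bE\|U_2^k\|^2\le V_2:=\frac{\sigma_2^2}S+\ell_1^2L_2^2Q .
\]

The same reasoning applies to the product, because
\[
(U_1^k)^\top U_2^k=\sum_{t=0}^k\Bigl((\omega_1^t)^\top U_2^{t-1}+(U_1^t)^\top\omega_2^t\Bigr).
\]
In each of these $2(k+1)$ terms, the factor $U$ is known before the batch defining $\omega$ is revealed. The terms are thus orthogonal. Each is zero or a centered average of at least $q$ conditionally independent vectors, of norm at most $2\ell_1\|U_2^{t-1}\|$ and $2\ell_2\|U_1^t\|$, respectively. Since $k+1\le q$,
\[
\bE\|(U_1^k)^\top U_2^k\|^2\le4\ell_1^2V_2+4\ell_2^2V_1 .
\]
Squaring \eqref{split} now gives $\bE\|e^k\|^2\le4\ell_1^2L_2^2V_0+20\ell_2^2V_1+20\ell_1^2V_2=\nu/S+\Lambda Q$.
\end{proof}

Now let $S\ge q$ and $b=\lceil2C\Lambda\rceil q$. Substituting Lemma~\ref{lem:admm} into Lemma~\ref{lem:spider} gives
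\[
\bE\tn e^2\le\frac{\nu K}S+\frac12\bigl(D^2+\bE\tn e^2\bigr).
\]
The expectation is finite because $\|Z_i^k\|\le2q\ell_i$. Hence $\bE\tn e^2\le D^2+2\nu K/S$, and Lemma~\ref{lem:admm} yields
\begin{equation}\label{rate}
\boxed{\ \bE R_\tau^2\le2C\Bigl(\frac{D^2}K+\frac\nu S\Bigr).\ }
\end{equation}

In both theorems below, Assumptions 1--4 and \eqref{param} hold, $0<\epsilon\le1$, $b=\lceil2C\Lambda\rceil q$ and $K=\lceil4CD^2\epsilon^{-2}\rceil$. The implied constants depend only on $C,D,\Lambda$ and, in the online case, $\nu$.

\subsection{Finite Sum Case}
\begin{theorem}[Sample complexity, finite sums]\label{thm:finite}
Let $N=2N_1+N_2$ and $q=\lceil\sqrt N\rceil$. Algorithm~\ref{alg} returns an $\epsilon$-stationary point after $\cO(\epsilon^{-2})$ iterations and $\cO(N+\sqrt N\epsilon^{-2})$ samples.
\end{theorem}

\begin{proof}
By \eqref{rate}, $\bE R_\tau^2\le\epsilon^2/2$. At most $N\lceil K/q\rceil+6bK$ evaluations are made.
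\end{proof}

\subsection{Online Case}
\begin{theorem}[Sample complexity, online]\label{thm:online}
Let $S=\lceil4C\nu\epsilon^{-2}\rceil$ and $q=\lceil\sqrt S\rceil$, so that $q,b=\cO(\epsilon^{-1})$. Algorithm~\ref{alg} returns an $\epsilon$-stationary point after $\cO(\epsilon^{-2})$ iterations and $\cO(\epsilon^{-3})$ samples.
\end{theorem}

\begin{proof}
We have $S\ge q$, so \eqref{rate} gives $\bE R_\tau^2\le\epsilon^2$. At most $3S\lceil K/q\rceil+6bK$ evaluations are made.
\end{proof}

\section{Full Column Rank Is Not Enough}\label{sec:example}
This section is independent of the proof above. It shows that Assumption 2 cannot be replaced by the full column rank hypothesis of \cite{wang2019}. That hypothesis permits infeasible constraints, for which no method can succeed. We show that the algorithm also fails on feasible problems without noise. The role of the range inclusion for other versions of ADMM is discussed in \cite[Section 4.1]{wyz2019}.

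\begin{proposition}\label{prop}
Let $\rho,\mu,h>0$ be arbitrary. There is a noiseless instance with $m=1$, $x,y\in\bR$ and $A^\top A=B^\top B=1$ that satisfies Assumptions 1, 3 and 4 with all Lipschitz constants equal to $1$, has a stationary point, and has the following property. From some starting point, Algorithm~\ref{alg} with penalty $\rho$, $M=\mu$ and $H_1=h$ satisfies $\inf_{K\ge1}\bE R_\tau^2>0$.
\end{proposition}

\begin{proof}
Fix $0<a<\min(1,\rho)$. Let $F'$ be the $4$-periodic function equal to $-ax$ on $[-1,1]$ and to $a(x-2)$ on $[1,3]$. Then $F$ is bounded. Take $f_1(x)=x$, $f_2=F$, $r=0$, $c=0$, $A=(1,0)^\top$ and $B=(t,\sqrt{1-t^2})^\top$, with $t\in(0,1)$ to be chosen. The origin is stationary, and $v^k=F'(x^k)$.

While $|x^k|\le1$, the iteration \eqref{step} is linear. We look for a complex solution $\zeta^k(x,y,z)$ with $\zeta\ne1$. The $z$-step says that $z=-\rho\zeta w/(\zeta-1)$, where $w=Ax+By$. The $x$-step and the $y$-step then become
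\[
\begin{bmatrix}
\rho\zeta^2+\mu(\zeta-1)^2-a(\zeta-1)&\rho t\zeta^2\\
\rho t(2\zeta-1)&\rho\zeta^2+h(\zeta-1)^2
\end{bmatrix}
\begin{bmatrix}x\\y\end{bmatrix}=0 .
\]
The determinant $P_t(\zeta)$ is a quartic whose leading coefficient is positive and independent of $t$. The roots of $P_0$ form two conjugate pairs, with squared moduli $(\mu+a)/(\mu+\rho)<1$ and $h/(h+\rho)<1$. On the other hand, $P_1(1)=0$ and $P_1'(1)=-a\rho<0$, so $P_1$ has a real root greater than $1$. By continuity of the largest root modulus, for some $t\in(0,1)$ there is a root with $|\zeta|=1$. It is not real, because $P_t(1)=\rho^2(1-t^2)>0$ and $P_t(-1)>0$.

Take a nonzero null vector $(x,y)$. Then $w\ne0$, since $A$ and $B$ are linearly independent. Rescale it by a complex number so that $|x|\le1$ and $\operatorname{Re}(\zeta w)\ne0$. The real part of $\zeta^k(x,y,z)$ is then a trajectory of the algorithm, and
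\[
\bE R_\tau^2\ge\frac1K\sum_{k=1}^K\|\operatorname{Re}(\zeta^kw)\|^2 .
\]
The right side is positive for every $K$. It tends to $\|w\|^2/2>0$, since $\zeta^2\ne1$.
\end{proof}

\begin{remark}
Full row rank of $B$ does not help. Replace $B$ by $I_2$, $H_1$ by $hI_2$, and $r$ by the distance to the line spanned by the old $B$. The proximal map of $r/(\rho+h)$ sends every point of norm at most $1/(\rho+h)$ onto that line. Hence a small multiple of $(x^k,By^k,z^k)$ is a trajectory for the new problem.
\end{remark}

\begin{remark}
Proposition~\ref{prop} rules out every choice of $\rho,M,H_j$ based only on the Lipschitz constants and on $A^\top A$ and $B^\top B$, including the choice in \cite{wang2019}. We make no claim about penalties tuned to finer properties of an instance that violates Assumption 2. For deterministic two-block ADMM, results of that kind are proved in \cite{lin2026} under an additional subtransversality hypothesis.
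\end{remark}

\end{document}
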